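# The Number of Efficient Time Vectors in Hierarchical Time Minimizing Transportation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a hierarchical time minimizing transportation problem the links are partitioned into $k$ levels, and the sum of the shipment times of the levels is minimized. The method of Sonia and Puri lists efficient pairs of shipment times and selects the best. This paper determines how long such a list can be, for fixed $k\ge2$.

With two levels, $m\ge4$ sources and $n\ge3$ destinations, the maximum number of efficient pairs lies between $\lfloor m/2\rfloor(n-1)$ and $mn/2+1$. With $k$ levels and $m=n$, the maximum number of efficient vectors is $\Theta(n^{2k-2})$, even when all availabilities and demands equal one.

When the links receive their levels independently with fixed positive probabilities and have independent uniform times, an exact formula for the expected number is obtained. It involves only the optimal time of the ordinary one level problem and the number of links common to all its optimal schedules. The expectation is $O((m+n)^{k-1})$ for all availabilities and demands, and this order is attained. For the assignment problem it is asymptotic to $(\ln n)^{k-1}$.

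**Key Words:** Time minimizing transportation problem, hierarchical optimization, efficient set, bottleneck assignment, probabilistic analysis.

**AMS subject classification:** 90C27, 90C29, 90C08, 60C05.

## 1 Introduction

The problems studied here are bottleneck problems with categorized links. The case of one category is the time minimizing transportation problem (TMTP) of Hammer (1969) and Garfinkel and Rao (1971). Earlier work on several categories is recalled first.

Sonia and Puri (2004) introduced the two level hierarchical problem, in which a leader ships on Level-I links and a follower completes the shipment on Level-II links. Their algorithm records pairs of shipment times in which neither time can be reduced without raising the other. Other iterative methods are due to Sharma et al. (2015) and Xie et al. (2017). Three levels are treated by Jain et al. (2021).

When the number $k$ of levels is part of the input, the problem is NP-hard already for assignments (Richey and Punnen (1992)). For fixed $k$ it is solved in polynomial time by enumerating thresholds. See Gorski et al. (2012) for general bottleneck objectives and Paladugu and Khurana (2026) for a recent account of multi-stage transportation. Enumeration shows that an assignment problem of order $n$ has $O(n^{2k-2})$ efficient time vectors.

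Much less is known from below. Friemel et al. (2026), in a hardness proof, encode a choice by complementary times on two levels. This device gives $\Omega(n^{\lfloor k/2\rfloor})$ efficient vectors. A network that stores a running sum gives $\Omega(n^{k-1})$. Such sparse constructions spend a row and a column of the tableau on every time value, so they reach at best the square root of the upper bound. No published construction of higher order is known to us.

The test problems in Table 1 of Sonia and Puri (2004) yield only three to seven pairs each. The present paper asks how many efficient vectors there can be, and how many should be expected. For fixed $k\ge 2$ the answers are as follows.

| Levels and times | Availabilities and demands | Number of efficient vectors |
|---|---|---|
| worst case, $k=2$ | worst case | $mn/2-O(m+n)$ |
| worst case | worst case or all one, $m=n$ | $\Theta(n^{2k-2})$ |
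| random | worst case for given $m+n$ | $\Theta((m+n)^{k-1})$ in expectation |
| random | all one, $m=n$ | $(1+o(1))(\ln n)^{k-1}$ in expectation |

The second line is the hardest, since a constant fraction of all the cells of the tableau must carry distinct times that matter. It rests on a network with only $O(\sqrt N)$ nodes that decides whether $k$ thresholds have sum at least $N$. Four older ideas enter its construction:

- When the sum of the inputs is fixed, monotone conditions can replace negations (Berkowitz (1982)).
- A large table can be addressed by two trees (Lupanov (1956)).
- Many copies of a computation can cost less than their separate costs (Uhlig (1974)). The form used here is a monotone analogue of the amortized branching programs studied by Potechin (2017).
- The edges of a hypercube split into large induced matchings, a standard example of the graphs of Ruzsa and Szemerédi (1978).

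The last two lines come from a count of pivotal links in the manner of Russo (1981). Fill and Naiman (2019) found the same leading term $(\ln n)^{k-1}$ for the generators of a $k$-dimensional record-setting region. Their setting corresponds to requiring only that each source have a usable link.

Section 2 gives the model and the proofs. Section 3 lists the steps that generate the extremal assignment problems. Section 4 works out two small examples, and Section 5 has concluding remarks.

## 2 Theoretical Development

Let $I$ be a set of $m$ sources with availabilities $a_i>0$, and let $J$ be a set of $n$ destinations with demands $b_j>0$, where $\sum a_i=\sum b_j$. A *schedule* is a matrix $Y=(y_{ij})\ge0$ with row sums $a_i$ and column sums $b_j$. The links $I\times J$ have times $t_{ij}\ge0$ and are partitioned into levels $L_1,\dots,L_k$. Put

$$T_l(Y)=\max\{t_{ij}:(i,j)\in L_l,\ y_{ij}>0\},\qquad \max\emptyset=0 .$$

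The hierarchical problem is

$$\min_Y\ \big(T_1(Y)+\dots+T_k(Y)\big).\tag{HTP}$$

The *time vector* of $Y$ is $(T_1(Y),\dots,T_k(Y))$. It is *efficient* if no different time vector is less than or equal to it in every coordinate. Let $Z$ denote the number of efficient vectors.

The *assignment problem of order $n$* is the case $m=n$, $a_i=b_j=1$. Here the support of any schedule contains an assignment, so only assignments need be considered.

Throughout, $k\ge2$ is fixed. In Theorems 2.1–2.4, implied constants depend on $k$ only. The first theorem (Theorem 2.1) gives the elementary upper bound and nearly attains it for two levels.

**Theorem 2.1.** *Always $Z\le(mn+1)^{k-1}$, and $Z\le mn/2+1$ if $k=2$. For $m\ge4$ and $n\ge3$ there is a two level problem with $Z=\lfloor m/2\rfloor(n-1)$.*

**Proof.** An efficient vector is determined by any $k-1$ of its coordinates, and $T_l$ takes at most $|L_l|+1$ values. This gives both upper bounds.

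Let $m=2h$, $r=n-2$ and $N=h(r+1)-1$. Take sources $u_1,\dots,u_h$, whose links form $L_1$, and sources $u'_1,\dots,u'_h$, whose links form $L_2$. Each has availability $r$. The destinations are $v_1,\dots,v_r$ with demand $1$ each, $D$ with demand $(h-1)r$, and $E$ with demand $hr$. Links to $E$ have time $0$, and

$$t(u_i,v_j)=(i-1)(r+1)+j,\qquad t(u'_i,v_j)=i(r+1)-j,\qquad t(u_i,D)=t(u'_i,D)=i(r+1).$$

Consider time limits $x_1=\alpha(r+1)+\rho$ and $x_2=\beta(r+1)+\sigma$, with $0\le\rho,\sigma\le r$ and $x_1+x_2\le N$. Then $\alpha+\beta\le h-1$.

Exactly $\alpha+\beta$ sources can reach $D$ within these limits. So a schedule requires $\alpha+\beta=h-1$, and these sources must send everything to $D$. The $v_j$ must then be served by $u_{\alpha+1}$, which reaches the first $\rho$ of them, and by $u'_{\beta+1}$, which reaches the last $\sigma$. Whatever remains can go to $E$.

Hence a schedule exists exactly when $\alpha+\beta=h-1$ and $\rho+\sigma\ge r$, that is, when $x_1+x_2=N$. The efficient pairs are therefore the $N+1=h(n-1)$ pairs with sum $N$.

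For odd $m$, add a Level-I source with availability $1$, time $0$ to $E$ and time $N+1$ elsewhere, and raise the demand of $E$ by one. □

This construction depends on large availabilities. For assignment problems, a different one is developed in terms of networks.

Fix an integer $N\ge1$ and write $[N]=\{0,\dots,N\}$. A *network* is a directed graph, possibly with parallel arcs, in which each arc has a label $(l,c)$ with $1\le l\le k$ and $c\in[N]$. The arc is *open* at $x\in\mathbb Z_{\ge0}^k$ if $x_l\ge c$. It is *free* if $c=0$. The *size* of a network is its number of nodes.

Let $Q$ be the least power of two exceeding $N$, let $K$ be the least power of two with $K\ge k$, and put

$$\Omega=\{x\in\mathbb Z_{\ge0}^k:\ x_1+\dots+x_k\in\{N-1,N\}\}.$$

A *test* is a triple $(l,A,w)$, where $A\subseteq[N]$ and $w$ is a power of two with $K\le w\le Q$. Its *resolution* is $H=Q/w$. A vector $x$ *satisfies* the test if $x_l\in A$. It *nearly satisfies* the test if $x_l$ is within distance $w$ of a point of $A$.

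A *$W$-fold realization* of a test is a network with $W$ input nodes and $W$ output nodes, all distinct, such that for every $x\in\Omega$:

- if $x$ satisfies the test, then for every $i$ there is an open path from input $i$ to output $i$;
- if there is an open path from input $i$ to output $i'$, then $i=i'$ and $x$ nearly satisfies the test.

Let $F(W,H)$ be the least size that suffices for a $W$-fold realization of every test of resolution $H$. It is non-decreasing in $W$.

Networks will first be described with provisional arcs, called *gates*, each carrying a test. A batch of $W$ gates with the same test is *expanded* by replacing it with one $W$-fold realization. Free arcs join the tail of gate $i$ to input $i$, and output $i$ to the head of gate $i$.

Given $x\in\Omega$, call a path *strict* if its ordinary arcs are open and $x$ satisfies its gates. Call it *loose* if its ordinary arcs are open and $x$ nearly satisfies its gates. After all gates are expanded, a strict path yields an open path. Conversely, an open path between original nodes yields a loose path with the same ends.

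Finally, put $d=2^{10k}$, $\gamma=1/d$ and

$$\Phi(W,H)=W^{1-\gamma}H^{1/2}+WH^{1/2-\gamma}.$$

The next theorem (Theorem 2.2) locates one coordinate approximately by means of two trees. Tests of high resolution are placed near the roots, where there are few gates.

**Theorem 2.2.** *Let $l$ be a level and $\Delta$ a power of two with $K\le\Delta<Q$. There are an out-tree and an in-tree consisting of gates, and for each $c\in[N]$ a leaf $\mathrm{row}(c)$ of the first and a leaf $\mathrm{col}(c)$ of the second, with the following properties. Here $x\in\Omega$, and the gates of $c$ are those between these two leaves and their roots.*

*(i) If $\lfloor x_l/\Delta\rfloor=\lfloor c/\Delta\rfloor$, then $x$ satisfies all gates of $c$.*

*(ii) If $x$ nearly satisfies all gates of $c$, then $|x_l-c|<2\Delta$.*

*(iii) Let $C\ge1$ and $W\ge1$. Suppose that $F(W',H')\le C\Phi(W',H')$ whenever $W'\ge W$ and $H'\le Q/\Delta$. Then up to $W$ copies of each tree can be expanded with total size $O(CW\sqrt{Q/\Delta})$.*

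**Proof.** Let $\nu\ge1$ be the least integer with $4^\nu\ge Q/\Delta$, and let $r=\lfloor\sqrt\nu\rfloor$. For $1\le i\le2r-1$ put $\lambda_i=\min(i,2r-i)$, except that $\lambda_r=r+\nu-r^2\le3r$. Put $\lambda_0=0$ and $\Lambda_i=\lambda_0+\dots+\lambda_i$, so that $\Lambda_{2r-1}=\nu$. Define

$$B_{2i-1}=B_{2i}=2^{\lambda_i},\qquad \Delta_0=\Delta_1=\Delta,\qquad \Delta_{h+1}=B_h\Delta_h\quad(1\le h\le4r-2).$$

Then $Q\le\Delta_{4r-1}\le2Q$. The $h$-th *digit* of $c$ is

$$\delta_h(c)=\lfloor c/\Delta_h\rfloor \bmod (B_h+3).$$

The test for the value $a$ of this digit is $(l,\{c\in[N]:\delta_h(c)=a\},\Delta_{h-1})$.

Both trees have depth $2r-1$. In the out-tree, a node at depth $i-1$ has one child for each value of digit $2i-1$, joined to it by a gate with the corresponding test. The in-tree uses digit $2i$ in the same way. The digits of $c$ determine $\mathrm{row}(c)$ and $\mathrm{col}(c)$. Since $\Delta$ divides every $\Delta_h$, (i) holds.

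For (ii), it is shown by downward induction that $|x_l-c|<\Delta_h+\Delta_{h-1}$. This is clear for $h=4r-1$. Assume it for $h+1$, and choose $y$ with $\delta_h(y)=\delta_h(c)$ and $|x_l-y|\le\Delta_{h-1}$. Then

$$|y-c|<\Delta_{h+1}+\Delta_h+\Delta_{h-1}\le(B_h+2)\Delta_h .$$

The integers $\lfloor y/\Delta_h\rfloor$ and $\lfloor c/\Delta_h\rfloor$ differ by at most $B_h+2$ and are congruent modulo $B_h+3$, so they are equal. Hence $|y-c|<\Delta_h$, which proves the claim for $h$. The case $h=1$ is (ii).

For (iii), note that $\sum_{i\ge1}2^{-\lambda_i}\le2$. Each tree therefore has at most $e^62^{\Lambda_i}$ nodes at depth $i$, and $O(2^\nu)$ nodes in all.

Take $W$ copies of each tree. The gates between depths $i-1$ and $i$ form $O(2^{\lambda_i})$ batches, each containing between $W$ and $e^6W2^{\Lambda_{i-1}}$ gates. Their resolution is at most $Q/\Delta$, and also at most

$$Q/\Delta_{2i-2}\le2^{\lambda_{i-1}}4^{\nu-\Lambda_{i-1}}.$$

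By hypothesis, expanding them takes

$$O\Big(CW2^\nu\cdot2^{\lambda_i+\lambda_{i-1}}\big(2^{-\gamma\Lambda_{i-1}}+2^{-2\gamma(\nu-\Lambda_{i-1})}\big)\Big)$$

nodes. With $u=\min(i,2r-i)$ one has $\lambda_i+\lambda_{i-1}\le6u+3$, while $\Lambda_{i-1}$ and $\nu-\Lambda_{i-1}$ are both at least $u(u-1)/2$. Each $u$ occurs at most twice, and $\sum_u2^{6u-\gamma u(u-1)/2}$ converges. The total is thus $O(CW2^\nu)$. □

The following theorem (Theorem 2.3) is the main step. A test is realized by adding the coordinates modulo a number $M$. This is valid only if each coordinate is located to within a fraction of $M$, and trees alone are too costly for that. The trees are therefore used at a much coarser scale. The remaining gap is closed by routing the $W$ paths through a product of hypercubes, whose gates are shared by all residues modulo $M$.

**Theorem 2.3.** *There are constants $C$ and $W_0$, depending on $k$ only, such that $F(W,H)\le C\Phi(W,H)$ for all $N$, all resolutions $H$ and all $W\ge W_0$.*

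**Proof.** The proof is by induction on $H$, for all $W\ge W_0$ at once. The constant $W_0$ is fixed in Case-II, independently of $C\ge1$. Then $C$ is fixed in Case-I.

Consider a test $(l^*,A,w)$ of resolution $H$, and put $g=w/K$. Call $c\in[N]$ *admissible for level $l$* if it is a multiple of $g$ and, when $l=l^*$, the interval $[c,c+g)$ meets $A$. Two facts hold for $x\in\Omega$.

(A) If $x$ satisfies the test, the numbers $c_l=g\lfloor x_l/g\rfloor$ are admissible, and $0\le N-\sum c_l\le1+k(g-1)\le w$.

(B) If $c_l\le x_l$ are admissible and $N-\sum c_l\le w$, then $x$ nearly satisfies the test. Indeed, $x_{l^*}$ and a point of $A$ both lie in $[c_{l^*},c_{l^*}+w]$.

**Case-I.** $H\le W_0$.

Take nodes $(l,\sigma)$, where $0\le l\le k$ and $\sigma\in[N]$ is a multiple of $g$. For each $c$ admissible for level $l$ with $\sigma+c\le N$, join $(l-1,\sigma)$ to $(l,\sigma+c)$ by an arc labelled $(l,c)$. The input is $(0,0)$. Free arcs lead to an output node from all $(k,\sigma)$ with $\sigma\ge N-w$.

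By (A) and (B), this running sum network is a one-fold realization, of size $O(H)$. Taking $W$ disjoint copies gives size $O(W_0W)$. Since $\Phi(W,H)\ge W$, a large enough $C$ covers this case.

**Case-II.** $H>W_0$.

Put $\mu=\min(W,H)$. Let $s$ be the largest integer such that $V=2^{ks}$ satisfies $V^{d-1}\le\mu$. Then $s$ is large when $W_0$ is large, and $d^s=V^{10}$. Also $\mu^\gamma\le2^kV$, so

$$\Phi(W,H)\ \ge\ W\sqrt H\,\mu^{-\gamma}\ \ge\ 2^{-k}W\sqrt H/V .\tag{2.1}$$

Put

$$w'=V^4w,\qquad \Delta=d^sw'=V^{14}w,\qquad M=4Kw'.$$

Since $V^{14}<H$, one has $\Delta<Q$.

*Cells.* Divide $[N]$ into cells $[2w'h,\,2w'(h+1))$, $h=0,1,\dots$. A point $c$ in cell $h$ has *parity* $h\bmod2$. Its *code* $(z_1(c),\dots,z_s(c))$ is the base $d$ expansion of $\lfloor h/2\rfloor\bmod d^s$. Points of equal parity in different cells are more than $2w'$ apart. If their codes also agree, their distance exceeds

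$$2w'(2d^s-1)\ \ge\ 2\Delta+w'.\tag{2.2}$$

*Words.* A *word* has $ks$ slots $(l,i)$, with $1\le l\le k$ and $1\le i\le s$. Each slot holds a binary string of length $d-1$ or $d$, with positions numbered from $0$. The word is *short* if all the lengths are $d-1$, and *long* if all are $d$. There are $V^{d-1}$ short words and $V^d$ long words.

*Modules.* A module has one input and one output for each short word. Between them lie $2^k$ otherwise disjoint parts, one for each $\pi\in\{0,1\}^k$. For the part $\pi$, let $D(l,i,a)$ be the test

$$\big(l,\ \{c\in[N]: c\text{ has parity }\pi_l,\ z_i(c)=a\},\ w'\big).$$

The part consists of three consecutive pieces.

1. *Entry.* The slots are treated in a fixed order, with one layer of gates for each. The nodes are words. In the layer for $(l,i)$, for each $a\in\{0,\dots,d-1\}$, a gate $D(l,i,a)$ leads from each word to the word obtained by inserting a $0$ at position $a$ of that slot.

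2. *Core.* A *state* is a multiple of $g$ in $\mathbb Z_M$. There are nodes $(l,u,\sigma)$ for $0\le l\le k$, long words $u$ and states $\sigma$. The word $u$ at the end of the entry is identified with $(0,u,0)$.

   For $1\le l\le k$, take the trees of Theorem 2.2 for $l$ and $\Delta$. Root a copy of the out-tree at every $(l-1,u,\sigma)$, and a copy of the in-tree at every $(l,u,\sigma)$.

   Let $c$ be admissible for level $l$ and of parity $\pi_l$. Let $u$ have a $0$ at position $z_i(c)$ of slot $(l,i)$ for every $i$, and let $u'$ result from changing these $s$ bits to $1$. For all such $c,u$ and every $\sigma$, add an arc labelled $(l,c)$. It runs from $\mathrm{row}(c)$ in the out-tree at $(l-1,u,\sigma)$ to $\mathrm{col}(c)$ in the in-tree at $(l,u',\sigma+c)$.

3. *Exit.* There is a new node for each long word $u$. A free arc enters it from $(k,u,\sigma)$ whenever $(N-\sigma)\bmod M$ is at most $w$. The slots are then treated in order again. In the layer for $(l,i)$, if that slot has a $1$ at position $a$, a gate $D(l,i,a)$ leads to the word with this bit deleted. The last layer ends at the outputs.

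*Correctness.* Suppose that $x\in\Omega$ satisfies the test. Let $\pi_l$ be the parity of $x_l$, and take $c_l$ as in (A). Since $g$ divides $2w'$ and $\Delta$, the points $c_l$ and $x_l$ share a cell, and Theorem 2.2(i) applies. From any input, insert zeros at the positions $z_i(x_l)$, cross the core by the arcs $(l,c_l)$, and delete the same positions. By (A), this is a strict path to the output with the same word.

Conversely, consider a loose path from an input to an output. It lies in one part $\pi$ and crosses the core by arcs $(l,c_l)$ with $c_l\le x_l$.

Its entry gates show that some point $y_l$ of parity $\pi_l$ is within $w'$ of $x_l$. Any two such points are at most $2w'$ apart, so they lie in one cell. Hence the entry and the exit both use position $z_i(y_l)$ in slot $(l,i)$.

The bit in that position is $0$ before the core and $1$ after it. The only bit of the slot that the core changes is at position $z_i(c_l)$. Therefore $z_i(c_l)=z_i(y_l)$ for all $l$ and $i$, and the output word equals the input word.

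By Theorem 2.2(ii), $|y_l-c_l|<2\Delta+w'$. These two points have the same parity and code, so by (2.2) they share a cell. Thus $0\le x_l-c_l<3w'$, which gives $0\le N-\sum c_l<M$. The condition for leaving the core now means that $N-\sum c_l\le w$. By (B), $x$ nearly satisfies the test.

It follows that $\lceil W/V^{d-1}\rceil\le2W/V^{d-1}$ disjoint modules give a $W$-fold realization once their gates are expanded. Gates from different modules are put into common batches.

*Size.* There are three contributions.

- Each of the $O(s)$ entry and exit layers has at most $2WV$ nodes over all modules. As $H\ge V^{d-1}$, these layers contribute $O(sWV)=O(W\sqrt H/V^2)$.

- The gates $D(l,i,a)$ form $O(s)$ batches of at most $4WV$ gates, with resolution $H/V^4$. By induction they contribute
$$O(s)\,C\Phi(4WV,H/V^4)=O(sV^{-1+4\gamma})\,C\Phi(W,H).$$

- There are $M/g=4K^2V^4$ states. For each $l$ and $\pi$ there are thus at most $8K^2WV^5$ copies of each tree. Since $Q/\Delta=H/V^{14}$, the induction hypothesis permits the use of Theorem 2.2(iii). The cores contribute
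$$O\big(CWV^5\sqrt H/V^7\big)=O(CW\sqrt H/V^2).$$

By (2.1), the total is $O(sV^{-1/2})\cdot C\Phi(W,H)$, with an implied constant depending on $k$ only. Since $V=2^{ks}$, the first factor is at most $1$ when $W_0$ is large enough. □

The worst case for assignment problems can now be determined (Theorem 2.4).

**Theorem 2.4.** *For each $k\ge2$ there is $\varepsilon_k>0$ with the following property. For all integers $n,N$ with $1\le N\le\varepsilon_kn^2$, there is a $k$ level assignment problem of order $n$, with times in $\{0,\dots,N+1\}$, whose efficient vectors are exactly the $\binom{N+k-1}{k-1}$ non-negative integer vectors with sum $N$. Consequently the maximum of $Z$ over assignment problems of order $n$ is $\Theta(n^{2k-2})$.*

**Proof.** First a network of size $O(\sqrt N)$ is built, with nodes $v_0$ and $v_1$, such that

$$\text{there is a path from }v_0\text{ to }v_1\text{ open at }x\iff x_1+\dots+x_k\ge N.\tag{2.3}$$

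Openness is monotone in $x$, so it is enough to verify (2.3) on $\Omega$. For $N<K$, a network storing the exact running sum has bounded size.

For $N\ge K$, put $\Delta=K$ and $M=2K^2$. Take nodes $(l,\sigma)$ with $0\le l\le k$ and $\sigma\in\mathbb Z_M$, and attach trees as in the core above. For every $l\ge1$, every $\sigma$ and every $c\in[N]$, add an arc labelled $(l,c)$ from $\mathrm{row}(c)$ at $(l-1,\sigma)$ to $\mathrm{col}(c)$ at $(l,\sigma+c)$. Let $v_0=(0,0)$ and $v_1=(k,N\bmod M)$.

If $\sum x_l=N$, the choice $c_l=x_l$ gives a strict path. If $\sum x_l=N-1$, a loose path would have $0\le x_l-c_l<2K$. Then $1\le N-\sum c_l<M$, so the path could not end at $v_1$. Thus (2.3) holds after expansion. The size is $O(\sqrt N)$ by Theorem 2.3 and Theorem 2.2(iii), applied with $W=\max(W_0,M)$.

Next the network is converted into a tableau. Delete loops, arcs entering $v_0$ and arcs leaving $v_1$. For each node $v\ne v_0$, add nodes $v^1,\dots,v^k$ with free arcs to $v$, and redirect the old level $l$ arcs entering $v$ to $v^l$. Parallel arcs now have the same level, and only one with the least label is kept. Property (2.3) is preserved, and the size is still $O(\sqrt N)$. If $\varepsilon_k$ is small enough, isolated nodes can be added to make the size exactly $n+1$.

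Let the sources be the nodes other than $v_1$, and the destinations the nodes other than $v_0$. An arc $(u,v)$ labelled $(l,c)$ becomes a link of level $l$ and time $c$. The links $(v,v)$ have level $1$ and time $0$. All other links have level $1$ and time $N+1$.

An assignment that avoids the time $N+1$ contains a path from $v_0$ to $v_1$, and this path is open at its time vector. So every time vector has sum at least $N$. Conversely, if $\sum x_l=N$, a path open at $x$ is completed by links $(v,v)$ to an assignment. Its time vector is at most $x$, and hence equals $x$. This identifies the efficient vectors.

Taking $N=\lfloor\varepsilon_kn^2\rfloor$ and using Theorem 2.1 gives the last assertion. □

**Remark 2.1.** Any efficient vector $x$ can be made the only optimal one without changing the order of the times within a level. Replace a level $l$ time $t$ by $\eta t$ if $t\le x_l$, and by $1+\eta t$ otherwise, with $\eta>0$ small. Hence a method that prepares its candidates from these orders alone, and compares sums afterwards, must prepare $\Omega(n^{2k-2})$ candidates in the worst case.

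Random problems are considered next. The availabilities and demands remain arbitrary. In the *random model*, each link is put in level $l$ with probability $q_l$ and has a time uniform on $[0,1]$, all choices being independent. The $q_l$ are fixed positive numbers with sum one, and $q=\min_l q_l$. A level may be empty.

Call a set $G$ of links *feasible* if it contains the support of a schedule. A link $e\in G$ is *indispensable* if $G$ is feasible and $G\setminus\{e\}$ is not. Let $\xi(G)$ be the number of such links, so that $\xi(G)=0$ for infeasible $G$.

Let $T^*$ be the optimal value of the ordinary TMTP, in which the levels are ignored. Put $G^*=\{e:t_e\le T^*\}$ and $X=\xi(G^*)$. Thus $X$ counts the links used by every optimal schedule of the TMTP.

For a set $S$ of $j\ge1$ levels, choose a point uniformly from the simplex $\{(p_l)_{l\in S}\ge0:\sum p_l=p\}$. Let $\theta_S(p)$ be the probability that $p_l\le q_l$ for all $l\in S$. Note that $\theta_S(p)=1$ for $p\le q$.

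The next theorem (Theorem 2.5) expresses the mean of $Z$ through the one level problem.

**Theorem 2.5.** *In the random model, let $Z_S$ count the efficient vectors whose positive coordinates are exactly those in $S$, where $|S|=j\ge1$. Then*

$$\mathbb E Z_S=\mathbb E\left[\binom{X-1}{j-1}\theta_S(T^*)\right].\tag{2.4}$$

*Consequently*

$$\mathbb E\left[\binom{X+k-1}{k-1}\mathbf 1_{\{T^*\le q\}}\right]\ \le\ \mathbb EZ\ \le\ \mathbb E\binom{X+k-1}{k-1}.\tag{2.5}$$

**Proof.** Almost surely the times are positive and distinct. For a vector $x\ge 0$, let $G(x)$ consist of the links $e\in L_l$ with $t_e\le x_l$, for $l=1,\dots,k$.

The vector $x$ is efficient if and only if $G(x)$ is feasible and each positive $x_l$ is the time of a level $l$ link indispensable in $G(x)$. Indeed, if $x$ is a time vector and such a link can be avoided, then $x$ is dominated. If the condition holds, every schedule with time vector at most $x$ uses all these links, and so has time vector $x$.

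Fix a set $G$ and distinct indispensable links $e_l\in G$, $l\in S$. There are $(\xi(G))_j$ choices of these links, where $(\xi)_j=\xi(\xi-1)\cdots(\xi-j+1)$.

Link $e_l$ has level $l$ and time in $dx_l$ with probability $dp_l$, where $p_l=q_lx_l\in[0,q_l]$. Every other link belongs to $G(x)$ independently, with probability $p=\sum_{l\in S}p_l$. The image of Lebesgue measure on $\prod_{l\in S}[0,q_l]$ under summation has density $\theta_S(p)p^{j-1}/(j-1)!$. Hence

$$\mathbb EZ_S=\sum_G\int_0^1\frac{(\xi(G))_j}{(j-1)!}\,\theta_S(p)\,p^{|G|-1}(1-p)^{mn-|G|}\,dp.\tag{2.6}$$

The same reasoning with a single level gives

$$\mathbb P(G^*=G,\ T^*\in dp)=\xi(G)\,p^{|G|-1}(1-p)^{mn-|G|}\,dp .$$

Since $(\xi)_j/(j-1)!=\xi\binom{\xi-1}{j-1}$, formula (2.4) follows. The zero vector is almost surely not a time vector. Summing over non-empty $S$ and using $\sum_j\binom kj\binom{X-1}{j-1}=\binom{X+k-1}{k-1}$ gives (2.5). □

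Let $G_p$ denote a random set containing each link independently with probability $p$. The two remaining proofs use the theorem of Erdős and Rényi (1964): if $m=n$ and $np-\ln n\to c$, the probability that $G_p$ contains a perfect matching tends to $\exp(-2e^{-c})$. In particular, it tends to $1$ if $np-\ln n\to\infty$.

**Theorem 2.6.** *In the random model, for all availabilities and demands,*

$$\mathbb EZ\le\binom{m+n+k-2}{k-1}.$$

*For two levels this reads $\mathbb EZ\le m+n$. For all large $n$ there are $m\le n$ and integer availabilities and demands with $\mathbb EZ=\Omega(n^{k-1})$, the constant depending on $k$ and $q$.*

**Proof.** The TMTP has an optimal basic solution, which uses at most $m+n-1$ links. Thus $X\le m+n-1$, and (2.5) gives the upper bound.

For the lower bound put $r=\lfloor qn/2\rfloor$. Take $n$ unit demands, one source with availability $r$, and $n-r$ unit sources. Let $\tau$ be the $r$-th smallest time at the large source. Then $T^*\ge\tau$, and $\tau\to q/2$ in probability.

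Condition on the times of the large source, and let it serve its $r$ fastest destinations. By the Erdős–Rényi theorem, with probability tending to one the other sources can serve the rest within time $\tau$. So with probability tending to one, $T^*=\tau\le q$ and $X\ge r$. Now apply the lower bound in (2.5). □

The last theorem (Theorem 2.7) shows that the assignment problem, although extremal in the worst case, has very few efficient vectors on average.

**Theorem 2.7.** *For the assignment problem of order $n$ in the random model, $\mathbb EZ=(1+o(1))(\ln n)^{k-1}$ as $n\to\infty$.*

**Proof.** It suffices to show that $\mathbb EZ_S\sim(\ln n)^{j-1}$ when $|S|=j$. Call a quantity *negligible* if it is $O(n^{-b})$ for every $b$. Put

$$p_-=\frac{\ln n-2\ln\ln n}{n},\qquad p_+=\frac{\ln^2n}{n}.$$

Every source needs a link, so $\mathbb P(T^*\le p_-)\le\exp(-n(1-p_-)^n)$, which is negligible. By Hall's theorem, an infeasible set misses a whole rectangle of links whose side lengths sum to $n+1$. Summing over the shorter side gives

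$$\mathbb P(T^*>p_+)\le2\sum_{h\ge1}\big(n^2e^{-np_+/2}\big)^h,$$

which is also negligible. As $X\le n$, the integral in (2.6) may be restricted to $[p_-,p_+]$. There $\theta_S=1$ for large $n$. So, up to a negligible error,

$$\mathbb EZ_S=\frac1{(j-1)!}\int_{p_-}^{p_+}\mathbb E\big[(\xi(G_p))_j\big]\,\frac{dp}p.\tag{2.7}$$

Indispensable links form a matching. Hence $\mathbb E[(\xi(G_p))_j]=((n)_j)^2P_j$, where $P_j$ is the probability that $(1,1),\dots,(j,j)$ are all indispensable in $G_p$.

Let $G'$ be the restriction of $G_p$ to the other $n'=n-j$ rows and columns, and let $\psi(p)$ be the probability that $G'$ has a perfect matching. It is claimed that, uniformly on $[p_-,p_+]$ and up to a negligible error,

$$P_j=(1+o(1))\,(2pe^{-np})^j\,\psi(p).\tag{2.8}$$

For the lower bound in (2.8), consider the following independent events:

- $G'$ has a perfect matching;
- the first $j\times j$ block contains exactly its diagonal;
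- for each $i\le j$, row $i$ or column $i$ has no link to the nodes of $G'$.

Together they make all $j$ links indispensable. Their joint probability is

$$\psi(p)\,p^j(1-p)^{j^2-j}\big(2(1-p)^{n'}-(1-p)^{2n'}\big)^j,$$

which has the stated form.

For the upper bound, the $j$ links must be present and $G'$ must have a perfect matching. The probability that $G'$ misses an $h\times(n'-h)$ rectangle, for some $h$ with $n^{0.8}\le h\le n'-n^{0.8}$, is at most

$$2\sum_{n^{0.8}\le h\le n'/2}\binom{n'}h^2e^{-phn'/2}\ \le\ 2\sum_{h\ge n^{0.8}}\big(e^2n^{0.4}n^{-1/2+o(1)}\big)^h .$$

This is negligible. Condition therefore on a $G'$ that has a perfect matching and no such rectangle.

Contract a perfect matching of $G'$, and direct the other links from rows to columns. Order the strong components so that no arc leaves an initial segment. An initial segment with $h$ nodes gives an empty $h\times(n'-h)$ rectangle. Consequently some component has more than $n'-2n^{0.8}$ nodes.

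If row $i$ and column $i$ both have a link to this component, an alternating cycle passes through $(i,i)$, and that link is not indispensable. The probability that at least one of them has no such link is at most

$$2(1-p)^{n'-2n^{0.8}}=(2+o(1))e^{-np}.$$

Given $G'$, these events for $i=1,\dots,j$ are independent of each other and of the diagonal links. This proves (2.8).

Substituting $np=\ln n+c$ in (2.7) gives

$$\frac{\mathbb EZ_S}{(\ln n)^{j-1}}=\frac{1+o(1)}{(j-1)!}\int_{-2\ln\ln n}^{\ln^2n-\ln n}\Big(1+\frac c{\ln n}\Big)^{j-1}(2e^{-c})^j\,\psi(p)\,dc+o(1).$$

For fixed $c$, $\psi(p)\to\exp(-2e^{-c})$. Since every row needs a link, $\psi(p)\le\exp(-e^{-c}/2)$ on the whole range when $n$ is large. The integrand is thus dominated by the integrable function $(1+|c|)^{j-1}(2e^{-c})^j\exp(-e^{-c}/2)$. The limit is

$$\frac1{(j-1)!}\int_{-\infty}^\infty(2e^{-c})^j\exp(-2e^{-c})\,dc=\frac{\Gamma(j)}{(j-1)!}=1.\qquad\square$$

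**Remark 2.2.** Suppose that a non-decreasing function fixing $0$ is applied to all times. Each new efficient vector is the image of an old one, so $Z$ cannot increase. If the function is strictly increasing, $Z$ is unchanged. Hence Theorems 2.6 and 2.7 hold for any common continuous distribution of non-negative times. Their upper bounds also hold for discrete distributions.

## 3 Algorithm

The following steps generate the assignment problem of Theorem 2.4 for given $k$ and $N\ge K$.

**Step 1** Form the network in the proof of Theorem 2.4, with $\Delta=K$ and $M=2K^2$. Put its batches of gates on a list.

**Step 2** If the list is empty, go to step 5. Otherwise remove a batch, say of $W$ gates with resolution $H$. If $W<W_0$, replace $W$ by $W_0$ and leave the extra terminals unused. If $H\le W_0$, go to step 3. Else, go to step 4.

**Step 3** Replace the batch by $W$ running sum networks (Theorem 2.3, Case-I). Go to step 2.

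**Step 4** Replace the batch by $\lceil W/V^{d-1}\rceil$ modules (Theorem 2.3, Case-II). Collect their gates into common batches and add these to the list. Go to step 2.

**Step 5** Remove parallel arcs and read off the levels and times as in the proof of Theorem 2.4.

Every batch created in step 4 has a smaller resolution than the batch it replaces, so the procedure terminates. By the estimates of Section 2, the resulting problem has order $O(\sqrt N)$.

## 4 Numerical Illustration

For $m=n=4$, Theorem 2.1 gives the following tableau. The first two rows form Level-I.

| | $v_1$ | $v_2$ | $D$ | $E$ | $a_i$ |
|---|---|---|---|---|---|
| $u_1$ | 1 | 2 | 3 | 0 | 2 |
| $u_2$ | 4 | 5 | 6 | 0 | 2 |
| $u'_1$ | 2 | 1 | 3 | 0 | 2 |
| $u'_2$ | 5 | 4 | 6 | 0 | 2 |
| $b_j$ | 1 | 1 | 2 | 4 | |

It has six efficient pairs, all of total time $5$. The source serving each destination is shown below. The remaining stock goes to $E$.

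| Pair | (0,5) | (1,4) | (2,3) | (3,2) | (4,1) | (5,0) |
|---|---|---|---|---|---|---|
| $v_1$ | $u'_2$ | $u_1$ | $u_1$ | $u'_1$ | $u_2$ | $u_2$ |
| $v_2$ | $u'_2$ | $u'_2$ | $u_1$ | $u'_1$ | $u'_1$ | $u_2$ |
| $D$ | $u'_1$ | $u'_1$ | $u'_1$ | $u_1$ | $u_1$ | $u_1$ |

Next consider Theorem 2.5 with $k=2$ and $q_1=q_2=1/2$. It reads

$$\mathbb EZ=2\,\mathbb P(T^*\le\tfrac12)+\mathbb E\Big[(X-1)\min\Big(1,\frac{1-T^*}{T^*}\Big)\Big].$$

For the assignment problem of order $2$, one has $X=2$, and $T^*$ has density $4p(1-p^2)$. Thus

$$\mathbb EZ=3\cdot\frac7{16}+\int_{1/2}^14(1-p)(1-p^2)\,dp=\frac{21}{16}+\frac{13}{48}=\frac{19}{12}.$$

This can be checked directly. The two assignments have independent time vectors, and these are comparable in three situations:

- both assignments use the same single level, which contributes probability $1/8$;
- both use two levels, which contributes $\frac14\cdot\frac12$;
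- exactly one uses two levels, which contributes $\frac12\cdot\frac13$.

The total is $5/12$, and $2-5/12=19/12$.

## 5 Concluding Remarks

(a) The number of links governs the worst case, while the number of indispensable links of the ordinary TMTP governs the random case. For two level assignment problems, the number of efficient pairs falls from order $n^2$ to about $\ln n$.

(b) The network satisfying (2.3) also shows that the $k$ level path problem in a simple directed graph on $n$ nodes has $\Theta(n^{2k-2})$ efficient vectors in the worst case. The same order holds for paths and assignments with $k$ general bottleneck objectives. Levels are the special case of at most one positive cost per link, and the upper bound is unchanged.

(c) The constant $\varepsilon_k$ produced by the proof is extremely small, so the algorithm of Section 3 is not a practical generator of test problems. The best constant in Theorem 2.4 is left open.

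(d) The lower bounds concern the length of the list of efficient vectors. They do not exclude faster methods for (HTP) that use the numerical values of the times to avoid forming this list.
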